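# Finite Tests and Decidability for Differential Calculus with Outer Integration

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the lambda-calculus with derivatives and integrals of Xu and Hu, two programs with function parameters are equal when they agree on every closed argument. We remove this quantifier over functions for recursion-free programs whose parameters are reals or first-order functions and whose integrals are *outer*. This means that no integral occurs in an argument of a function parameter or a primitive, in a limit of integration, or in the point at which a derivative is taken. Function parameters may be differentiated and composed freely, also with themselves, under any number of integral signs.

For arbitrary smooth primitives, we prove that two such programs are equal if they agree on all functions $\sum_{j\le W}c_j\sigma(\xi_j\cdot y+b_j)$. Here $\sigma$ is any fixed smooth non-polynomial function, such as the sine, and $W$ is computed from the syntax alone. For programs with rational constants and no primitives, we prove that equality is decidable. This extends Plotkin's decidability theorem for partial differentiation to outer integration. Both results follow from a finite uniqueness theorem for Taylor expansions of functionals. We also show that, for the sine and the exponential, one integral in argument position defeats every bound $W$ that is independent of the primitives. Decidability for unrestricted terms is left open.

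## 1 Introduction

Calculi with a derivative operator go back to the differential lambda-calculus [6]. Xu and Hu [18] added definite integration and proved the Newton–Leibniz formula, the chain rule and Taylor's theorem as equations between programs. Their purpose was to justify program transformations, and each equation was proved by hand. A general method has to deal with their definition of equality, which quantifies over all closed terms that can replace the function variables. We ask whether this quantifier can be removed, and whether equality can then be decided.

Two lines of work give partial answers. The first concerns differentiation alone. Plotkin [14] proved that equality is decidable for expressions built from rational constants, ring operations, function variables and partial derivatives. Such an expression inspects its unknown functions at finitely many points, so Hermite interpolation can replace them by polynomials. An integral inspects them on a continuum, and the argument no longer applies.

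The second line concerns integrals that are linear in an unknown function with polynomial arguments. Their valid equations can already be unexpected. For example,

$$\int_{-3}^{-2}f(z^3-7z)\,dz+\int_{2}^{3}f(z^3-7z)\,dz=\int_{-1}^{1}f(z^3-7z)\,dz \tag{1}$$

holds for every smooth $f$. Such equations belong to the polynomial moment problem [7, 11]. They can be decided by substituting an exponential for $f$ and applying creative telescoping [1, 8].

Programs, however, compose their arguments. A change of variables already leads to equations like

$$\int_0^1 g(f(f(z)))\,f'(f(z))\,f'(z)\,dz=\int_{f(f(0))}^{f(f(1))}g(z)\,dz. \tag{2}$$

Neither side is polynomial in $f$, and the points at which $f$ is evaluated depend on $f$. Substituting exponentials now produces iterated exponentials, to which the telescoping argument does not apply.

Our key idea is visible in the functional $T(f)=\int_0^1f(f(z))\,dz$. For each fixed $z$, the integrand consults $f$ twice. Suppose that we perturb $f$ in three disjoint regions. No value of $z$ sees all three perturbations, so the mixed third derivative of $T$ vanishes. It follows that a mixed second derivative, taken in two disjoint regions, depends only on the restriction of $f$ to those regions. We can make the regions small and replace $f$ there by a polynomial of bounded degree. Repeating the argument at each lower order brings interpolation back into use.

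Our contributions concern the *outer* expressions of Section 2. These include Plotkin's language with rational constants and both sides of (1) and (2).

- **A finite Taylor test.** An outer expression with $k$ queries vanishes identically if it and its first $k$ functional derivatives vanish at all polynomials of an explicit degree. The primitives may be arbitrary smooth functions. (Section 3)
- **Elimination of function variables.** For arbitrary smooth primitives, equality can be tested on a single family of functions with boundedly many real parameters. (Section 4)
- **Decidability.** Equality of outer expressions with rational constants and no primitives is decidable, and counterexamples can be computed. (Section 5)

Section 6 shows that the first two results fail without the restriction to outer integrals. We do not know whether the third does.

## 2 Calculus

### 2.1 Syntax

We use the calculus of [18] over the base type $\mathbb R$, without sum types and without the fixed-point operator. The constants are the rational numbers and a set of *primitives* $\phi:\mathbb R^l\to\mathbb R$, such as $\sin$ and $\cos$. The reduction rules of [18] express arithmetic, derivatives and integrals at compound types through those at base type, so we treat the former as abbreviations.

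Free variables have type $\mathbb R$ or $\mathbb R^l\to\mathbb R$. We call the latter *function variables*. Bound variables may have any type. After $\beta\eta$-normalization, a term of type $\mathbb R$ is an *expression*

$$e::=r\mid x\mid e+e\mid e-e\mid e*e\mid \phi(e,\dots,e)\mid f(e,\dots,e)\mid \frac{\partial e}{\partial x}\Big|_{e}\mid\int_e^e e\,dx,$$

where $r\in\mathbb Q$. Programs that take first-order functions as arguments are compared by applying them to fresh variables and projecting.

**Definition 1 (Outer expression).** An expression is *outer* if no integral occurs within an argument of a function variable or a primitive, within a limit of integration, or within the point at which a derivative is taken.

Integrals may therefore be added, multiplied, differentiated and integrated again. Function variables may occur anywhere.

### 2.2 Semantics

Primitives and function variables denote total smooth functions. The remaining operations have their usual meaning. Every expression then denotes a smooth function of its real variables.

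It is convenient to have only one function variable. Given $f_1,\dots,f_s$, we replace $f_i(y)$ by $f(i,y,0,\dots,0)$, where $f$ has a sufficiently large arity $m$. Every tuple of smooth functions arises in this way, by Lagrange interpolation in the first coordinate.

Let $\mathcal C=C^\infty(\mathbb R^m)$. For compact $K$, put
$$\|h\|_{l,K}=\max_{|\gamma|\le l}\ \sup_K|\partial^\gamma h|,$$
and omit $K$ when the supremum is over $\mathbb R^m$. The seminorms $\|\cdot\|_{l,K}$ define the topology of $\mathcal C$. By the Weierstrass theorem, polynomials with rational coefficients are dense. A set $B\subseteq\mathcal C$ is *$l$-bounded* if $\|\cdot\|_{l,K}$ is bounded on $B$ for every compact $K$.

### 2.3 Normal Forms

**Definition 2 (Query functional).** A *query functional of format $(m,k,\rho)$* is a map $T:\mathcal C\to\mathbb R$ of the form

$$T(f)=\int_{[0,1]^n}U(z,u_1,\dots,u_k)\,dz,$$

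where, for $j=1,\dots,k$,

$$a_j=q_j(z,u_1,\dots,u_{j-1})\in\mathbb R^m,\qquad u_j=\partial^{\alpha_j}f(a_j),\qquad|\alpha_j|\le\rho,$$

and $U,q_1,\dots,q_k$ are smooth. We call $a_j=a_j(z,f)$ the $j$-th *query point*.

The format does not mention $n$, $U$ or the $q_j$.

**Lemma 3 (Normal form).** Every outer expression can be effectively rewritten as a query functional, with its free real variables $x$ as parameters of $U$ and the $q_j$. The format does not depend on the interpretation of the primitives. If there are no primitives, then $U$ and the $q_j$ are polynomials over $\mathbb Q$.

*Proof.* We first show by induction that every outer expression has the form $\int_{[0,1]^n}e\,dz$ with $e$ free of integrals.

- An expression without integrals has this form with $n=0$. This covers all applications of function variables and primitives.
- For sums and differences, add dummy integration variables. For products, use disjoint variables and Fubini's theorem.
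- A derivative moves under the integral sign. The point at which it is taken contains no integral.
- For an integral, use
$$\int_{e_1}^{e_2}e\,dx=\int_0^1(e_2-e_1)*e[e_1+z*(e_2-e_1)/x]\,dz.$$
The limits $e_1,e_2$ contain no integral.

Next, use the sum, product and chain rules to push all derivatives onto $f$ and the primitives. List the resulting applications of $f$ and its derivatives, innermost first. They are the $u_j$. ∎

### 2.4 Properties

For $N\ge0$, the *$N$-th variation* of a query functional is

$$T^{(N)}(f)[h_1,\dots,h_N]=\frac{\partial^N}{\partial s_1\cdots\partial s_N}\,T\Big(f+\sum_is_ih_i\Big)\Big|_{s=0}.$$

It exists because the integrand is smooth in $(z,s)$. By definition,

$$T^{(N)}(f+g)[h]-T^{(N)}(f)[h]=\int_0^1T^{(N+1)}(f+sg)[h,g]\,ds, \tag{3}$$

where $h$ stands for $h_1,\dots,h_N$.

A *coefficient of order $l$* is a smooth function of $z$ and of the numbers $\partial^\gamma f(a_j)$ with $|\gamma|\le l$ and $j\le k$.

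**Lemma 4 (Form of variations).** The variation $T^{(N)}(f)[h_1,\dots,h_N]$ is a finite sum of integrals

$$\int_{[0,1]^n}w(z,f)\prod_{i=1}^N\partial^{\beta_i}h_i(a_{j_i})\,dz, \tag{4}$$

where $w$ is a coefficient of order $\rho+N$ and $|\beta_i|\le\rho+N$. The data $w,\beta_i,j_i$ do not depend on $f$ or the $h_i$. If $U$ and the $q_j$ are polynomials over $\mathbb Q$, then so is each $w$, and the sum is computable.

*Proof.* Let $D_h$ denote differentiation with respect to $f$ in the direction $h$, with $z$ fixed. For a fixed function $g$, the chain rule gives

$$\begin{aligned}
D_ha_j&=\sum_{l<j}\frac{\partial q_j}{\partial u_l}\,D_hu_l,\\
D_h\big(\partial^\gamma f(a_j)\big)&=\partial^\gamma h(a_j)+\nabla\partial^\gamma f(a_j)\cdot D_ha_j,\\
D_h\big(\partial^\gamma g(a_j)\big)&=\nabla\partial^\gamma g(a_j)\cdot D_ha_j.
\end{aligned}$$

By induction on $j$, the quantity $D_hu_j$ and the components of $D_ha_j$ are sums of terms $w\,\partial^\beta h(a_l)$, with $|\beta|\le\rho$ and $w$ of order $\rho+1$.

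Now use induction on $N$. For $N=0$, take $w=U$. Applying $D_{h_{N+1}}$ to an integrand of the form (4) gives a sum of such integrands. Each has exactly one new factor involving $h_{N+1}$, and the bound on all orders rises by at most one. These operations are effective and preserve polynomials over $\mathbb Q$. ∎

**Lemma 5 (Basic properties).** Let $T$ have format $(m,k,\rho)$.

1. If $h_1,\dots,h_{k+1}$ have pairwise disjoint supports, then $T^{(k+1)}(f)[h_1,\dots,h_{k+1}]=0$ for all $f$.
2. Let $l\ge\rho+N$ and let $B$ be $l$-bounded. There are a compact set $K$ and a constant $c$ such that, for all $f\in B$ and all $h_i\in\mathcal C$,
$$\big|T^{(N)}(f)[h_1,\dots,h_N]\big|\le c\prod_i\|h_i\|_{l,K}.$$
3. $T$ is continuous, and each $T^{(N)}(f)$ is a continuous multilinear form.

*Proof.* For part 1, two of the $k+1$ indices $j_i$ in (4) coincide. So two of the $h_i$ are evaluated at the same point, and one of them vanishes near that point.

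For part 2, induction on $j$ shows that $a_j$ and $u_j$ are bounded as $(z,f)$ ranges over $[0,1]^n\times B$. Let $K$ contain all these query points. The arguments of each coefficient $w$ are then bounded, so $w$ is bounded. The estimate follows from (4).

For part 3, the claim about $T^{(N)}(f)$ follows from (4) and part 2. If $f_\nu\to f$, the segments from $f$ to the $f_\nu$ form a $(\rho+1)$-bounded set. Then (3) and part 2 give $T(f_\nu)\to T(f)$. ∎

### 2.5 Term Equality

Following [18], two expressions are *equal* if they have the same value whenever closed terms are substituted for all their free variables.

**Lemma 6.** Two outer expressions are equal if and only if the query functional of their difference vanishes for all real $x$ and all $f\in\mathcal C$.

*Proof.* Closed terms of function type denote smooth functions, which gives one direction. Conversely, rational numbers and rational polynomials are denoted by closed terms. So equality gives vanishing on these arguments. It extends to all $x$ by continuity, and then to all $f$ by Lemma 5(3). ∎

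## 3 The Finite Taylor Test

Our first theorem says that a query functional is determined by a Taylor expansion of bounded order along a finite-dimensional space of polynomials. We begin with two calculations.

**Example 7 (Self-composition).** For $T(f)=\int_0^1f(f(z))\,dz$ we have

$$\begin{aligned}
T^{(1)}(f)[h_1]&=\int_0^1 h_1(f(z))+f'(f(z))\,h_1(z)\;dz,\\
T^{(2)}(f)[h_1,h_2]&=\int_0^1 h_1'(f(z))\,h_2(z)+h_2'(f(z))\,h_1(z)+f''(f(z))\,h_1(z)\,h_2(z)\;dz.
\end{aligned}$$

There are nonzero variations of every order. In all of them, the $h_i$ are evaluated only at $z$ and $f(z)$.

**Example 8 (Variations are needed).** Let $P_M$ be the Legendre polynomial of degree $M$ on $[0,1]$. The functional $T(f)=\big(\int_0^1P_Mf\,dz\big)^k$ is nonzero and has format $(1,k,0)$. Its variations of order less than $k$ vanish at every polynomial of degree less than $M$. So a test whose degree depends only on the format must use the $k$-th variation.

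For a format $(m,k,\rho)$, define

$$R=\rho+k+1,\qquad r=k(m+R)+R,\qquad d=k(r+1). \tag{5}$$

**Theorem 9 (Finite Taylor test).** Let $T$ be a query functional of format $(m,k,\rho)$. Suppose that the multilinear form $T^{(N)}(p)$ is zero for every $N$ with $0\le N\le k$ and every real polynomial $p$ of degree at most $d$. Then $T(f)=0$ for every $f\in\mathcal C$.

*Proof.* Consider the following statement.

> $(H_N)$: $T^{(N)}(f)[h_1,\dots,h_N]=0$ for all $f\in\mathcal C$ and all $h_1,\dots,h_N\in\mathcal C$ with pairwise disjoint supports.

Lemma 5(1) is $(H_{k+1})$, and the theorem is $(H_0)$. We assume $(H_{N+1})$ for some $N\le k$ and prove $(H_N)$.

If $N=0$, then (3) and $(H_1)$ give $T(f)=T(0)=0$. So let $N\ge1$, and fix $f,h_1,\dots,h_N$ as in $(H_N)$. By Lemma 5(2), we may multiply the $h_i$ by a cutoff function and assume that their supports $S_i$ are compact.

Below, $\delta$ tends to $0$. Implied constants may depend on $T$, $f$ and the $h_i$, but not on $\delta$ or on any choice made during the proof.

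**Step 1: Locality.** Let $h'_1,\dots,h'_N$ have pairwise disjoint supports, and let $\tilde f$ agree with $f$ on a neighbourhood of these supports. The support of $\tilde f-f$ is disjoint from all of them. Hence (3) and $(H_{N+1})$ give

$$T^{(N)}(\tilde f)[h']=T^{(N)}(f)[h']. \tag{6}$$

**Step 2: Subdivision.** Fix a smooth $\chi$ supported in $[-1,1]^m$ with $\sum_{\nu\in\mathbb Z^m}\chi(y-\nu)=1$. Write each $h_i$ as the sum of its nonzero pieces $\chi(y/\delta-\nu)\,h_i(y)$.

By multilinearity, $T^{(N)}(f)[h]$ is a sum of $O(\delta^{-mN})$ terms $T^{(N)}(f)[h'_1,\dots,h'_N]$, where $h'_i$ is a piece of $h_i$. The product rule gives

$$\|h'_i\|_R=O(\delta^{-R}). \tag{7}$$

Fix one such term, and choose $y_i$ in the support of $h'_i$. Then $y_i\in S_i$, and the support of $h'_i$ lies in $y_i+[-2\delta,2\delta]^m$.

**Step 3: Interpolation.** Put

$$\ell_i(y)=\prod_{j\ne i}\left(\frac{(y-y_j)\cdot(y_i-y_j)}{|y_i-y_j|^2}\right)^{r+1}.$$

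We have $\ell_i(y_i)=1$, and all derivatives of $\ell_i$ of order at most $r$ vanish at $y_j$ for $j\ne i$. Let $\tau_i$ be the Taylor polynomial of order $r$ of $f/\ell_i$ at $y_i$, and let

$$p=\sum_i\ell_i\tau_i.$$

Then $\deg p\le(N-1)(r+1)+r\le d$. All derivatives of $f-p$ of order at most $r$ vanish at each $y_i$.

The coefficients of $p$ are continuous functions of $(y_1,\dots,y_N)\in S_1\times\dots\times S_N$, because the $S_i$ are disjoint. This set is compact, so the coefficients are $O(1)$. By Taylor's theorem, for $|\gamma|\le R$,

$$|\partial^\gamma(f-p)|=O(\delta^{\,r+1-|\gamma|})\quad\text{on }y_i+[-4\delta,4\delta]^m.$$

Fix a smooth $\psi$ that equals $1$ on $[-3,3]^m$ and is supported in $[-4,4]^m$. Put

$$g(y)=\big(f(y)-p(y)\big)\sum_i\psi\big((y-y_i)/\delta\big).$$

For small $\delta$, the cubes $y_i+[-4\delta,4\delta]^m$ are disjoint. So $p+g$ agrees with $f$ near the supports of the $h'_i$. The product rule gives

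$$\|g\|_R=O(\delta^{\,r+1-R}). \tag{8}$$

**Step 4: Summation.** Use (6) with $\tilde f=p+g$, then the hypothesis $T^{(N)}(p)=0$, and then (3). This gives

$$T^{(N)}(f)[h']=T^{(N)}(p+g)[h']-T^{(N)}(p)[h']=\int_0^1T^{(N+1)}(p+sg)[h',g]\,ds.$$

All the functions $p+sg$ that arise, for all small $\delta$ and all choices, lie in one $R$-bounded set. Also $R\ge\rho+N+1$. By Lemma 5(2), (7) and (8), the last integral is $O(\delta^{\,r+1-R-NR})$.

Summing over the terms of Step 2, we obtain

$$T^{(N)}(f)[h]=O\big(\delta^{\,r+1-R-N(m+R)}\big)=O(\delta),$$

by (5) and $N\le k$. The left side does not depend on $\delta$, so it is zero. This proves $(H_N)$, and the theorem follows. ∎

### Application: Derivatives on Functions

Xu and Hu list derivatives with respect to function variables as future work. The usual directional derivative can be added as an abbreviation:

$$\frac{\partial e}{\partial f}\Big|_g*h\ :=\ \frac{\partial\,e[\lambda y.\,g(y)+s*h(y)/f]}{\partial s}\Big|_0 .$$

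If $e$ is outer and $g,h$ contain no integrals, the result is outer. Our theorems therefore cover equations involving these derivatives. Theorem 9 also shows how much information they carry: finitely many of them, taken at polynomials of bounded degree, distinguish any two unequal outer expressions of given formats. This requires no analyticity, and the full Taylor series need not converge.

## 4 Elimination of Function Variables

The semantics of [18] leaves calculations on reals to a base interpreter. We now show that equality of outer expressions can be reduced to an equation in real variables only.

Let $\sigma:\mathbb R\to\mathbb R$ be smooth. A *neuron* is a function $y\mapsto\sigma(\xi\cdot y+b)$. A *$\sigma$-network of width $W$* is a linear combination of at most $W$ neurons.

**Example 10 (The width must grow).** The expression

$$\det\big(f(i+j)\big)_{0\le i,j\le W}$$

defines a nonzero functional with $2W+1$ queries. If $f$ is an exponential neuron, the matrix has rank one. The functional therefore vanishes on all $\exp$-networks of width $W$.

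**Theorem 11 (Elimination).** Let $\sigma$ be smooth and not a polynomial. Let $e_1,e_2$ be outer expressions over arbitrary smooth primitives, and let $e_1-e_2$ have format $(m,k,\rho)$. With $d$ as in (5), put

$$W=k+(d+1)\binom{m+d}{m}.$$

Then $e_1$ and $e_2$ are equal if and only if they agree, for all values of the real variables, whenever every function variable is a $\sigma$-network of width $W$.

*Proof.* Equal expressions agree on all smooth functions by Lemma 6.

For the converse, note that if the merged variable $f$ of Section 2.2 is a network of width $W$, then so is each $f_i$. Fix the real variables, and let $T$ be the query functional of $e_1-e_2$. Then $T$ vanishes on networks of width $W$.

We use a standard approximation argument; see [13]. Since $\sigma$ is not a polynomial, for each $j$ there is $b$ with $\sigma^{(j)}(b)\ne0$. For $t\neq0$,

$$t^{-j}\sum_{i=0}^j(-1)^{j-i}\binom ji\sigma(b+it\,\xi\cdot y)=(\xi\cdot y)^j\int_{[0,1]^j}\sigma^{(j)}\big(b+t(s_1+\dots+s_j)\,\xi\cdot y\big)\,ds.$$

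As $t\to0$, the right side tends to $\sigma^{(j)}(b)(\xi\cdot y)^j$ in $\mathcal C$. So $(\xi\cdot y)^j$ is a limit of networks of width $j+1$.

Powers of linear forms span the polynomials. In particular, the polynomials of degree at most $d$ have a basis of $\binom{m+d}{m}$ such powers. This has two consequences:

- Every polynomial of degree at most $d$ is a limit of networks of width $W-k$.
- The linear span of all neurons is dense in $\mathcal C$.

Let $\deg p\le d$, let $N\le k$, and let $h_1,\dots,h_N$ be neurons. By the first consequence and the continuity of $T$, we have $T(p+\sum_is_ih_i)=0$ for all $s$. Hence $T^{(N)}(p)[h_1,\dots,h_N]=0$. By the second consequence and Lemma 5(3), the form $T^{(N)}(p)$ is zero. Theorem 9 now gives $T=0$, and Lemma 6 gives equality. ∎

If $\sigma$ is itself a primitive, as $\sin$ is in [18], the test is a term of the calculus. We substitute

$$\lambda y.\ \sum_{j=1}^Wc_j*\sigma(\xi_j\cdot y+b_j)$$

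for each function variable, with fresh real variables $c_j,\xi_j,b_j$ in each case. The resulting equation has no function variables and is equivalent to the original one.

### Application: Testing Program Transformations

Suppose that a transformation, such as automatic differentiation of an integral, claims that outer expressions $e_1$ and $e_2$ are equal. Assume that $\sigma$ and the primitives are real analytic. After the substitution above, $e_1-e_2$ is a real analytic function of finitely many variables.

If the claim is false, this function is nonzero by Theorem 11, so its zero set has measure zero. A single choice of the variables from any probability density is then a counterexample with probability one. The theorem does not bound the numerical precision needed to observe the difference.

## 5 Decidability

Without primitives, the variations at a polynomial are integrals of the linear kind discussed in the introduction. We decide whether they vanish by finding a differential equation for their generating series.

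**Example 12 (Equation (1)).** Let $Q=z^3-7z$, and let $\int_\Gamma$ stand for $\int_{-3}^{-2}-\int_{-1}^1+\int_2^3$. Put

$$E(t)=\int_\Gamma e^{tQ}\,dz,\qquad F(t)=\int_\Gamma ze^{tQ}\,dz.$$

The boundary of $\Gamma$ has the points $-2,-1,3$ with positive sign, and $Q=6$ there. It has the points $-3,1,2$ with negative sign, and $Q=-6$ there. Both $z$ and $3z^2-14$ sum to zero over each triple.

The derivatives of $ze^{tQ}$ and $(3z^2-14)e^{tQ}$ with respect to $z$ therefore integrate to zero over $\Gamma$. This gives

$$E+3tE'+14tF=0,\qquad 6F+9tF'+98tE=0.$$

On Taylor coefficients, with $E_{-1}=F_{-1}=0$, these equations read

$$(3\nu+1)E_\nu=-14F_{\nu-1},\qquad(9\nu+6)F_\nu=-98E_{\nu-1}.$$

Hence $E=F=0$. So (1) holds for all monomials $f$, and by density for all smooth $f$.

The next lemma makes this method general. It is a standard consequence of creative telescoping [1, 8]. We include a proof, which uses Lipshitz's dimension count and a device of Wegschaider [17].

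**Lemma 13.** Let $A$ be a polynomial ring over $\mathbb Q$ in finitely many variables. Let $E\in A[[t]]$ be given as a finite sum of integrals

$$\int_{[0,1]^n}P\,e^{tQ}\,dz,\qquad P\in A[t,z],\quad Q\in A[z], \tag{9}$$

where $n\ge0$, $P$ and $Q$ may vary between summands, and integration is termwise in $t$. One can compute $M$ such that $E=0$ whenever its coefficients of $t^0,\dots,t^M$ vanish.

*Proof.* Let $\mathcal D$ be the ring of differential operators in $t$ with coefficients in $A[t]$. It has no zero divisors, since leading coefficients multiply. An operator in $\mathcal D$ sends an integral (9) to another one with the same $n$ and $Q$.

**One integral.** Let $J$ be the integral (9), and let $G=Pe^{tQ}$. We find a nonzero $L\in\mathcal D$ such that $LJ$ is a sum of integrals (9) of dimension less than $n$. For $n=0$ this means $LJ=0$.

For $b+|\beta|\le s$, the derivative $\partial_t^b\partial_z^\beta G$ is $e^{tQ}$ times a polynomial of degree at most $\deg_zP+s\deg_zQ$ in $z$. There are $\binom{s+n+1}{n+1}$ pairs $(b,\beta)$, but only $O(s^n)$ monomials in $z$ up to that degree. For large $s$, linear algebra over the fraction field of $A[t]$ therefore finds a linear relation. After clearing denominators, it has the form

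$$\sum_\beta\partial_z^\beta L_\beta G=0,\qquad L_\beta\in\mathcal D\text{ not all zero}.$$

Choose $\gamma$ with $L_\gamma\ne0$ and $|\gamma|$ minimal. Multiply the relation by $z^\gamma$ and integrate by parts over the cube. If $L_\beta\neq0$ and $\beta\ne\gamma$, then $\partial_z^\beta z^\gamma=0$. So the only remaining $n$-dimensional term is $(-1)^{|\gamma|}\gamma!\,L_\gamma J$. The boundary terms are explicit integrals (9) of dimension $n-1$. Take $L=L_\gamma$.

**The sum.** Apply to $E$ the operator belonging to a summand of largest dimension. This removes one summand of that dimension and creates new summands only in lower dimensions. Repeating the step terminates. The product of the operators used is a nonzero $L\in\mathcal D$ with $LE=0$.

**The bound.** Write $L=\sum c_{ab}\,t^a\partial_t^b$ with $c_{ab}\in A$. Let $s_0$ be the least value of $a-b$ with $c_{ab}\ne0$, and put

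$$\iota(\nu)=\sum_{a-b=s_0}c_{ab}\,\nu(\nu-1)\cdots(\nu-b+1)\in A[\nu].$$

This polynomial is nonzero because the falling factorials have different degrees. If $E\ne0$ has lowest term $E_\nu t^\nu$, then $LE=0$ forces $\iota(\nu)E_\nu=0$. Since $A$ is a domain, $\iota(\nu)=0$.

Expand $\iota$ in the monomials of $A$, and take one nonzero coefficient, which lies in $\mathbb Q[\nu]$. Any natural number $M$ bounding the real roots of this coefficient has the required property. ∎

**Theorem 14 (Decidability).** There is an algorithm that takes two outer expressions with rational constants and no primitives, and computes a number $D$ with the following property. The expressions are equal if and only if they agree, for all values of the real variables, whenever all function variables are polynomials of degree at most $D$.

Consequently, equality of such expressions is decidable. When it fails, one can compute rational numbers and rational polynomials on which the expressions differ.

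*Proof.* Compute the query functional $T$ of the difference by Lemma 3, keeping the real variables $x$ as indeterminates. Compute $d$ from (5). Let $p_c$ be the polynomial of degree at most $d$ whose coefficients are indeterminates $c$.

For $1\le N\le k$, take vectors of indeterminates $\xi_1,\dots,\xi_N$ and define

$$E_N(t)=\sum_{\gamma_1,\dots,\gamma_N\in\mathbb N^m}\ \Big(\prod_{i=1}^N\frac{(t\xi_i)^{\gamma_i}}{\gamma_i!}\Big)\;T^{(N)}(p_c)\big[y^{\gamma_1},\dots,y^{\gamma_N}\big]. \tag{10}$$

This is $T^{(N)}(p_c)$ evaluated at the formal exponentials $h_i=e^{t\xi_i\cdot y}$.

At $f=p_c$, the query points and the coefficients $w$ of Lemma 4 are computable polynomials in $x,c,z$. Each summand (4) thus becomes

$$\int_{[0,1]^n}w\,\prod_i(t\xi_i)^{\beta_i}\,\exp\Big(t\sum_i\xi_i\cdot a_{j_i}\Big)\,dz.$$

This has the form (9) over $A=\mathbb Q[x,c,\xi]$. Lemma 13 gives a bound $M_N$ for $E_N$. Put

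$$D=\max(d,M_1,\dots,M_k).$$

Suppose that the expressions agree on polynomials of degree at most $D$. Merging the function variables does not raise the degrees of the $f_i$, so $T$ vanishes on these polynomials for all $x$.

Differentiating within this space gives $T^{(N)}(p_c)[y^{\gamma_1},\dots,y^{\gamma_N}]=0$ whenever all $|\gamma_i|\le D$. So the coefficients of $E_N$ up to $t^{M_N}$ vanish, and Lemma 13 gives $E_N=0$.

Comparing coefficients of $\xi$ in (10), we see that $T^{(N)}(p_c)$ vanishes on all tuples of monomials. By density it is zero, for all real $x$ and $c$. Also $T(p_c)=0$, since $d\le D$. Theorem 9 and Lemma 6 now show that the expressions are equal. The converse follows from Lemma 6.

To decide equality, substitute polynomials of degree $D$ with indeterminate coefficients into the difference, and carry out all derivatives and integrals. The result is a polynomial over $\mathbb Q$ in these coefficients and $x$. The expressions are equal exactly when it is zero. Otherwise, a search finds a rational point at which it is nonzero. ∎

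### Application: Incremental Computation

In incremental computation [3, 18], an input $g$ changes to $g+h$, and we want an expression $e'$ with

$$e[g+h/g]=e+e'.$$

For example, if $e=\int_0^1f(g(z))\,dz$, we may take

$$e'=\int_0^1\int_{g(z)}^{g(z)+h(z)}f'(w)\,dw\,dz.$$

When $e$ and $e'$ are outer and have no primitives, Theorem 14 decides whether the update is correct for all inputs and all changes. It does not matter how $e'$ was obtained or simplified. Taking $e'=0$ decides whether $e$ depends on $g$ at all.

## 6 Discussion

### 6.1 Integrals in Argument Position

The bounds in Theorems 9 and 11 depend only on the shape of an expression. Such bounds become impossible once an integral may be passed to a primitive.

**Proposition 15.** For all natural numbers $W,d,k$, there are smooth primitives $\omega,\kappa,\phi$ for which

$$T(f)=\int_0^1\omega(z)\;\phi\Big(\int_0^1\kappa(z,w)f(w)\,dw\Big)\,dz$$

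has the following properties.

1. $T$ is not identically zero.
2. $T$ vanishes on all $\sin$-networks and all $\exp$-networks of width $W$.
3. $T^{(N)}(p)=0$ for all $N\le k$ and all polynomials $p$ of degree at most $d$.

*Proof.* Let $M=\max(2W,d+k+1)$ and $\epsilon=1/(2M+1)$. Choose a nonzero smooth $\psi$ supported in $(0,\epsilon)$. Define

$$\lambda_j(f)=\int_0^1\psi(w-j\epsilon)f(w)\,dw\quad(0\le j\le2M),\qquad \Delta(f)=\det\big(\lambda_{i+j}(f)\big)_{0\le i,j\le M}.$$

The $\lambda_j$ have disjoint supports, so their values can be prescribed independently. Taking $\lambda_M=1$ and all the others zero shows that $\Delta\ne0$.

Row $i$ of the matrix is the image of the translate $f(\cdot+i\epsilon)$ under one fixed linear map. The rank is therefore at most the dimension of the span of the translates of $f$.

- For the networks in part 2, this dimension is at most $2W\le M$, so $\Delta$ vanishes.
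- For the polynomials in part 3, it is at most $d+1$. The matrix then has corank at least $k+1$, so all derivatives of the determinant of order at most $k$ vanish.

It remains to write $\Delta$ in the required shape. It is a homogeneous polynomial of degree $M+1$ in the $\lambda_j$, and so a finite linear combination of powers of linear forms:

$$\Delta(f)=\sum_lc_l\Big(\int_0^1\kappa_l(w)f(w)\,dw\Big)^{M+1}$$

with smooth $\kappa_l$. Choose disjoint closed intervals $J_l\subset(0,1)$ of positive length. Choose $\kappa$ with $\kappa(z,\cdot)=\kappa_l$ for $z\in J_l$, and $\omega$ supported in their union with $\int_{J_l}\omega=c_l$. With $\phi(u)=u^{M+1}$, we have $T=\Delta$. ∎

This proposition does not imply undecidability. A degree bound for unrestricted terms without primitives could still exist, since it could depend on the actual polynomials in the term, as $D$ does in Theorem 14. We have not been able to prove such a bound.

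Our algorithm does give a sound, incomplete test for unrestricted terms without primitives. Replace each integral in a forbidden position by a fresh function variable applied to its free real variables. If the resulting outer expressions are equal, so are the original ones.

### 6.2 Discrete Sums

Once a functional has the form of Definition 2, the proofs of Theorems 9 and 11 use only two properties of its integral. It commutes with derivatives in parameters, and it is bounded by a constant times the supremum of the integrand. Both proofs therefore apply to any finite signed measure on the cube.

In particular, they apply to a weighted sum of one integrand over a finite data set. The bounds $d$ and $W$ depend on the number of queries made for one data point. They do not depend on the size of the data set, whereas direct interpolation would have to match the queries of all data points at once.

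## 7 Related Work

**Differential Calculi and Their Equational Theories.** The calculus and its notion of equality are due to Xu and Hu [18]. Cockett and Lemay [4] give a categorical account of differentiation with integration. The closest decidability result is Plotkin's [14], for expressions without integrals. He also gives a complete axiomatisation, which we do not attempt. Our use of Hermite interpolation follows his; the induction in Theorem 9 is what makes it applicable under integral signs. Theorem 11 is similar in spirit to Statman's finite completeness theorem for the pure typed lambda-calculus [16].

**Symbolic Integration and Moment Problems.** Rosenkranz, Gao and Guo [15] give a rewriting system for integral operators with linear substitutions and conjecture that it is confluent. Pakovich and Muzychuk [11] solve the polynomial moment problem in one variable. Gavrilov and Pakovich [7] treat weighted systems of intervals, which include equation (1). Lemma 13 belongs to the theory of creative telescoping [1, 8, 17], and we claim no novelty for it. These works do not treat unknown functions composed with one another. Denef and Lipshitz [5] prove undecidability results for the existence of power series solutions of partial differential equations. We ask instead whether an equation holds for all functions.

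**Local Functionals.** For a classical Lagrangian, the Euler operator tests whether the integrand is a divergence [10]. There all derivatives of the unknown function are evaluated at the integration point. Peetre's theorem [12] and its nonlinear versions derive dependence on jets from locality. Brouder, Dang, Laurent-Gengoux and Rejzner [2] use such results, together with the support of the second variation, to characterize local functionals. The cutoff estimate in Step 3 of Theorem 9 is of this kind. Lemma 5(1) is a smooth counterpart of the fact that a decision tree of depth $k$ computes a polynomial of degree at most $k$ [9]. To our knowledge, the finite test for several adaptively chosen query points, and the two theorems derived from it, are new.

## 8 Conclusion

For recursion-free programs with first-order parameters and outer integrals, quantification over functions can be replaced by quantification over boundedly many reals, whatever the smooth primitives are. With rational constants and no primitives, equality is decidable, even when unknown functions are composed with themselves under multiple integrals. Three questions remain.

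- *Unrestricted terms.* Is equality decidable without primitives when integrals may be passed to function variables, or when parameters have higher types? For the first extension, Proposition 15 rules out a test like Theorem 9 whose bounds depend on shape alone.
- *Complexity.* The reduction in Theorem 9 has explicit bounds, but we have not bounded $D$ or the running time in Theorem 14. For fixed $m$ and $\rho$, the width in Theorem 11 is polynomial in $k$, while Example 10 gives only a linear lower bound.
- *Transcendental primitives.* With $\sin$ and $\cos$, Theorem 11 leaves an equation between integrals with only real parameters. We do not know whether these equations are decidable.
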